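# Total Variation Superiorization Can Stall the Conjugate Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superiorization inserts summable perturbations between the steps of an algorithm in order to reduce a secondary criterion, such as total variation (TV). Zibetti, Lin and Herman proposed five superiorized conjugate gradient (CG) methods for least squares image reconstruction and proved that one of them terminates. Their best images came from another, S-CG-CD, which uses the conjugate descent rule. We show that S-CG-CD is not perturbation resilient, and that ordinary TV perturbations suffice to defeat it. For almost every system matrix with at least five rows, and every sufficiently slow geometric decay of the perturbations, there is an open set of inputs on which it converges to an image that is not a least squares solution. With the published decay factor 0.975 and the zero initial image, there is an open set of consistent problems on which it never removes more than one percent of the squared residual. We also decide resilience for all six classical CG rules, and give a safeguard, with a sharp constant, that makes S-CG-CD resilient.

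## 1. Introduction

Image reconstruction is often posed as the least squares (LS) problem of minimizing

$$f(x)=\tfrac12\|y-Ax\|^2,$$

where $A$ is an $L\times J$ system matrix, $y$ holds the data and $x$ is the image. We write $\varepsilon_0=\min f$. CG reduces $f$ quickly, but it uses no prior information about the image. Superiorization [1, 2] supplies such information by moving each iterate slightly so as to lower its TV. This is justified if the algorithm is *perturbation resilient*, meaning that summable moves cannot prevent it from solving the LS problem.

Zibetti, Lin and Herman [3] applied this idea to CG. They proved that their algorithm S-CG reaches $f\le\varepsilon$ for every $\varepsilon>\varepsilon_0$. The result was extended to preconditioned CG in [4] and used with proximal perturbations in [5]. These analyses concern one particular formula for the coefficient $\beta$ that combines the new gradient with the old direction. The lowest reconstruction error in [3], however, was obtained by S-CG-CD, which uses Fletcher's conjugate descent formula [6]. The two formulas agree when there are no perturbations.

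We ask whether the choice of formula matters for resilience and, in particular, whether S-CG-CD always terminates under TV perturbations.

The closest results that we know concern nonlinear optimization and are surveyed in [7]. Powell [8] observed that the Fletcher–Reeves method can take long sequences of tiny steps. Dai and Yuan [9] showed that conjugate descent can converge to a nonstationary point if its inexact line searches are chosen unfavorably. Their example does not decide our question. In S-CG-CD the line searches are exact, and the disturbances have summable lengths and directions dictated by TV.

We show that TV itself can drive S-CG-CD into a stall and hold it there, so that the failure persists under small changes of the input. Section 2 reviews the algorithms and Section 3 states the results. Section 4 gives an example that can be checked by hand, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

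## 2. Review of Methods

Let $H=A^TA$, and let $\mathcal N$ be the range of $A^T$. Norms are Euclidean and arithmetic is exact. We write $z_k$ for the perturbed iterate that is called $x_{k+1/2}$ in [3].

> **Algorithm 1. Superiorized CG with a rule for $\beta$**
>
> 1. **set** $k=0$, $z_0=x_0$, $g_0=\nabla f(z_0)$, $p_0=-g_0$
> 2. **while** $f(z_k)>\varepsilon$
> 3. &emsp; **set** $s_k=-(g_k^Tp_k)\,p_k/\|Ap_k\|^2$ and $x_{k+1}=z_k+s_k$
> 4. &emsp; **set** $k=k+1$
> 5. &emsp; **set** $z_k=x_k+u_k$, where $u_k$ is the perturbation
> 6. &emsp; **set** $g_k=\nabla f(z_k)$ and $p_k=-g_k+\beta_kp_{k-1}$
> 7. **return** $z_k$

S-CG uses $\beta_k=g_k^THp_{k-1}/\|Ap_{k-1}\|^2$. The six classical rules [7] are the following quotients.

| Denominator | Numerator $g_k^Tg_k$ | Numerator $g_k^T(g_k-g_{k-1})$ |
|---|---|---|
| $g_{k-1}^Tg_{k-1}$ | Fletcher–Reeves (FR) | Polak–Ribière–Polyak (PRP) |
| $p_{k-1}^T(g_k-g_{k-1})$ | Dai–Yuan (DY) | Hestenes–Stiefel (HS) |
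| $-g_{k-1}^Tp_{k-1}$ | conjugate descent (CD) | Liu–Storey (LS) |

Algorithm 1 with the CD rule is S-CG-CD.

We study the sequence produced when the stopping test is ignored. A rule is *resilient* if $z_k$ converges to an LS solution for all $A,y,x_0$ and all perturbations with $\sum\|u_k\|<\infty$. In this definition we set $\beta_k=0$ if its denominator vanishes, and $s_k=0$ if $p_k=0$. A resilient rule terminates for every $\varepsilon>\varepsilon_0$.

A run *stalls* if $z_k$ converges and $\inf_kf(z_k)>\varepsilon_0$. Such a run fails to terminate for a whole interval of tolerances above $\varepsilon_0$.

For $M\times M$ images, with $M\ge3$ and $J=M^2$, we use the total variation of [4]:

$$\mathrm{TV}(x)=\sum_{i,j=1}^{M-1}\sqrt{(x_{i,j}-x_{i+1,j})^2+(x_{i,j}-x_{i,j+1})^2}.\tag{1}$$

The framework of [3] permits both gradient and proximal perturbations. We treat a standard procedure of each kind, with parameters $\gamma_0>0$ and $0<a<1$.

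**Procedure G** ([4, Algorithm 1], following [2]). Each call makes $K$ inner steps. An inner step forms the vector of negative partial derivatives of TV, with zero in place of any that does not exist, and normalizes it if it is nonzero. It tries the lengths $\gamma_0a^\ell$ in this direction until TV does not increase. The counter $\ell$ starts at 0, increases after every trial and is never reset.

**Procedure P** (see [3, 5]). The $k$th call makes one inner step, with $\gamma=\gamma_0a^{k-1}$:

$$z_k=\operatorname{prox}_{\gamma\mathrm{TV}}(x_k)=\arg\min_z\left(\tfrac12\|z-x_k\|^2+\gamma\,\mathrm{TV}(z)\right).$$

Both procedures produce summable perturbations. We put $\rho=a^K$, with $K=1$ for Procedure P.

## 3. Superiorizing the Classical Conjugate Gradient Rules

### 3.1. Which Rules Are Resilient

**Theorem 1.**

(a) *The rules FR, PRP and DY are resilient. So is every rule with $|\beta_k|\le\beta_k^{FR}$.*

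(b) *The rules CD, HS and LS are not resilient. For each of them, every $A$ of rank at least 2, every $y$, every $x_0$ that is not an LS solution and every $a\in(0,1)$, there are perturbations with $\|u_k\|=O(a^k)$ for which no denominator vanishes and the run stalls.*

The perturbations in (b) are specially designed. Our main results show that, for CD, the usual ones are enough.

### 3.2. S-CG-CD with TV Perturbations

Rescaling the directions exposes the mechanism. Suppose that $p_k$ is a nonzero multiple of $e_k$, and let $\sigma_k=-g_k^Te_k$. The CD rule gives

$$p_{k+1}=\frac{\|g_{k+1}\|^2}{\sigma_k}\left(e_k-\sigma_k\frac{g_{k+1}}{\|g_{k+1}\|^2}\right).$$

The exact line search gives $g_{k+1}^Te_k=u_{k+1}^THe_k$. Hence S-CG-CD is the recursion

$$s_k=\frac{\sigma_ke_k}{\|Ae_k\|^2},\qquad e_{k+1}=e_k-\sigma_k\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \sigma_{k+1}=\sigma_k-u_{k+1}^THe_k,\tag{2}$$

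where $e_0$ is any nonzero multiple of $p_0$.

The CD formula divides by zero if some $\sigma_k$ is exactly zero. Recursion (2) removes this singularity by continuity, and from now on S-CG-CD means (2). If (2) never passes the stopping test, then neither does the literal algorithm.

Without perturbations, $\sigma_k$ is constant. If the perturbations drive it to zero, the steps shrink and the direction stops turning. Now suppose that part of the image is flat, and let $\Pi$ be the orthogonal projection onto the variations of that part. TV reduction tends to remove the component $\Pi s_k$ of each step. If $u_{k+1}=-\Pi s_k$, then

$$\sigma_{k+1}=\left(1+\frac{e_k^TH\Pi e_k}{\|Ae_k\|^2}\right)\sigma_k.\tag{3}$$

Unless $H$ and $\Pi$ commute, this factor lies in $(0,1)$ for some directions. The next two theorems show that this damping can capture the algorithm.

**Theorem 2.** *Let the perturbations come from Procedure G or Procedure P.*

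(a) *Let $L\ge5$. For every $L\times J$ matrix $A$ outside a proper algebraic subset, there is $\rho_A<1$ with the following property. If $\rho\ge\rho_A$ and $\gamma_0>0$, then S-CG-CD stalls for all $(y,x_0)$ in a nonempty open set, with*

$$f(z_k)>f(x_0)>\varepsilon_0\qquad(k\ge1).\tag{4}$$

(b) *If $\rho\ge0.975$ and $\gamma_0>0$, then there is a nonempty open set of pairs $(A,y)$, with $A$ a $5\times J$ matrix with positive entries and $\varepsilon_0=0$, on which S-CG-CD started from $x_0=0$ stalls with $f(z_k)\ge0.99f(0)$ for all $k$.*

The experiments in [3] use $a=0.975$ and $x_0=0$. Unperturbed CG solves the problems in (b) in at most five steps.

Tomographic matrices have special structure, so a generic statement need not cover them. For Procedure P there is a simple sufficient condition. Let $\mathbf 1$ be the image of all ones.

**Theorem 3.** *Suppose that $\operatorname{rank}A\ge4$, $\mathbf 1\in\mathcal N$ and $\mathrm{TV}(H\mathbf 1)\ne0$. There is $a_A<1$ such that, for every $a\in[a_A,1)$ and $\gamma_0>0$, S-CG-CD with Procedure P stalls and satisfies (4) on a nonempty open set of pairs $(y,x_0)$. In these runs $g_k^Tp_k<0$ for every $k$.*

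The condition $\mathbf 1\in\mathcal N$ holds, for example, when the strips of one projection tile the image. The condition on $H\mathbf 1$ says that projecting and then backprojecting a uniform image does not give a flat image. The last assertion shows that restarting at non-descent directions does not prevent the failure.

### 3.3. A Perturbation Resilient Version of S-CG-CD

For $0<\vartheta\le1$, consider the safeguarded rule

$$\beta_k=\frac{\|g_k\|^2}{\max\{-g_{k-1}^Tp_{k-1},\ \vartheta\|g_{k-1}\|^2\}}.\tag{5}$$

It requires no additional vector operations, and it reproduces CG when there are no perturbations.

**Theorem 4.** *Rule (5) is resilient if and only if $\vartheta=1$.*

Hybrid rules of this kind are familiar in nonlinear optimization [7], and the bound $|\beta_k|\le\beta_k^{FR}$ is due to Gilbert and Nocedal [10]. Theorem 4 shows that the same bound is the threshold for superiorization within the family (5).

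## 4. A Worked Example

The stall already occurs for two pixels, with TV equal to the absolute value of their difference. Take

$$A=\operatorname{diag}(1,6),\qquad y=(36,1),\qquad x_0=0,$$

and use Procedure P with any $\gamma_0\ge8$ and $a\in[1/2,1)$. The proximal step replaces both pixels by their mean whenever they differ by at most $2\gamma$.

With $e_0=(6,1)$ we have $\sigma_0=222$ and $x_1=(37/2,37/12)$. Then

$$z_1=\tfrac{259}{24}(1,1),\qquad \sigma_1=-9.25,\qquad e_1=(6.0380\ldots,\,0.4221\ldots).$$

We claim that, for all $k\ge1$, we have $z_k=t_k(1,1)$ and

$$9\le t_k\le11,\qquad e_k\in[6,6.04]\times[0.42,0.49],\qquad 0<-\sigma_k\le9.25\cdot2^{1-k}.$$

Assume this up to $k$, and write $e_k=(E,F)$. The components of $s_k$ differ by at most $|\sigma_k|/6\le2\gamma_0a^k$, so $z_{k+1}$ is flat. Since $0.069\le F/E\le0.082$, equation (3) gives

$$\frac{\sigma_{k+1}}{\sigma_k}=\frac32-\frac{37EF}{2(E^2+36F^2)}\in[0.27,0.42].$$

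Each $t_j$ decreases by at most $0.08|\sigma_j|$, and $\sum_{j=1}^k|\sigma_j|\le18.5$. Thus $9\le t_{k+1}\le11$.

The gradients $(t_j-36,\,36t_j-6)$ therefore have first component in $[-27,-25]$ and second component at least 318. By (2), the total decrease of $E$ is below $0.005$, and the total increase of $F$ is below $0.059$. This proves the claim.

It follows that $f(z_k)\ge53^2/2>2f(0)$ for every $k\ge1$. So S-CG-CD runs forever, without dividing by zero, for every $\varepsilon<f(0)$. CG solves this system in two steps.

## 5. Discussion and Conclusions

Formulas that define the same CG method need not be interchangeable after superiorization. Three of the six classical rules are resilient and three are not. For CD, the kinks of TV can stabilize a stall, and (5) with $\vartheta=1$ excludes this.

We have not estimated the size of the open sets, and we do not claim that the experiments of [3] stall. In Theorems 2(a) and 3 the initial residual is small, and in Theorem 2(b) the matrix is ill-conditioned. Section 4 shows that, for Procedure P, neither feature is necessary. The stalled images are flat in Theorem 3 and Section 4, but not in Theorem 2.

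We have not tested the image quality obtained with (5). We also do not know whether HS and LS can stall under TV perturbations, or whether smoothing TV reduces the failures of CD to a null set.

## Appendix: Proofs of the Theorems

### A.1. The Resilient Rules

**Proof of Theorem 1(a).** We adapt arguments for inexact line searches from [10, 11, 12]. Let $D(x)=\|A(x-x_{LS})\|$, where $x_{LS}$ is an LS solution. Then

$$D(z_k)^2-D(x_{k+1})^2=\|As_k\|^2,\qquad |D(z_{k+1})-D(x_{k+1})|\le\|Au_{k+1}\|.$$

Hence $D(z_k)$ converges and $\sum\|As_k\|^2<\infty$. Each $s_k$ lies in $\mathcal N$, so only the summable $u_k$ change the component of $z_k$ in the kernel of $A$. If $D(z_k)\to0$, it follows that $z_k$ converges to an LS solution.

Suppose otherwise. Then $g_k$ is bounded, and $\|g_k\|\ge\theta>0$ for all large $k$. From $g_k^Tp_{k-1}=u_k^THp_{k-1}$ and $\beta_kp_{k-1}=p_k+g_k$ we obtain

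$$\|g_k\|^2-u_k^THg_k=-g_k^Tp_k+u_k^THp_k\le(\|As_k\|+\|Au_k\|)\,\|Ap_k\|.$$

The left side is eventually at least $\theta^2/2$, and the factor in parentheses is square summable. Therefore $\|p_k\|^2=O(k)$ is impossible.

For PRP, $g_k-g_{k-1}=H(s_{k-1}+u_k)\to0$. So $\beta_k\to0$ and $p_k$ is bounded, a contradiction.

If $|\beta_k|\le\beta_k^{FR}$, put $w_k=p_k/\|g_k\|^2$. Then $w_k=-g_k/\|g_k\|^2+t_kw_{k-1}$ with $|t_k|\le1$. Using $|g_k^Tw_{k-1}|\le\|Hu_k\|\|w_{k-1}\|$, we get

$$1+\|w_k\|^2\le(1+\theta^{-2}\|Hu_k\|)(1+\|w_{k-1}\|^2)+\theta^{-2}.$$

Thus $\|w_k\|^2=O(k)$, again a contradiction.

For DY, put $d_k=-g_k^Tp_k$. If $\beta_k=0$, then $d_k=\|g_k\|^2$. Otherwise $p_{k-1}\ne0$, hence $g_{k-1}\ne0$, and the rule gives $d_k=\beta_kd_{k-1}$. By induction, $d_k\ne0$ whenever $g_k\ne0$. Moreover,

$$\|p_k\|^2=\beta_k^2\|p_{k-1}\|^2+2d_k-\|g_k\|^2\le\beta_k^2\|p_{k-1}\|^2+d_k^2/\|g_k\|^2.$$

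Dividing by $d_k^2$ yields $\|p_k\|^2/d_k^2=O(k)$. This contradicts the summability of $\|As_k\|^2=d_k^2/\|Ap_k\|^2$. ∎

### A.2. The Rules That Are Not Resilient

Fix a plane in $\mathcal N$ containing $g_0$. Any sequence $g_k$ in this plane is realized by the perturbations

$$u_{k+1}=H^+(g_{k+1}-g_k)-s_k,\tag{6}$$

where $H^+$ is the pseudoinverse. At step $k$, choose orthonormal coordinates in the plane such that $p_k$ is a multiple of $(0,1)$ and $g_k=(\chi_k,-\omega_k)$, with $\chi_k,\omega_k\ge0$. Then $\|s_k\|=O(\omega_k)$.

**Proof of Theorem 1(b).** Choose a nonzero $g_1\perp g_0$. All three rules give $\beta_1=\|g_1\|^2/\|g_0\|^2$, so $\chi_1,\omega_1>0$.

Suppose that $\chi=\chi_k$ and $\omega=\omega_k$ are positive. For these rules, $\beta_{k+1}p_k$ is unchanged by rescaling $p_k$, so take $p_k=(0,1)$. Let $g_{k+1}=(\chi',t)$ with $\chi'=\chi+\sqrt\omega$. Then $p_{k+1}\ne0$, and we have the following.

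| Rule | $g_{k+1}^Tp_{k+1}$ | A zero $t_*$ |
|---|---|---|
| CD | $(\chi'^2+t^2)(t/\omega-1)$ | $\omega$ |
| HS | $\chi'\sqrt\omega\,t/(t+\omega)-\chi'^2$ | $-\omega\chi'/\chi$ |
| LS | $\chi't/\sqrt\omega+t^3/\omega-\chi'^2$ | a point of $(0,\chi'\sqrt\omega)$ |

Each zero is isolated, and the denominator of the rule is nonzero there. Choose $t\ne t_*$ close to $t_*$, with $|t|\le2|t_*|$. This makes $\omega_{k+1}$ positive and as small as we wish. It also makes $\chi_{k+1}$ close to $\|(\chi',t_*)\|$, and hence greater than $\chi_k$.

We have $\|g_{k+1}-g_k\|\le\sqrt\omega+\omega+2|t_*|$. This bound tends to zero with $\omega$ while $\chi$ stays in a compact subset of $(0,\infty)$. By choosing the $\omega_k$ successively, we can therefore make $\|s_k\|$ and $\|g_{k+1}-g_k\|$ at most $a^k$ for $k\ge2$. By (6), $\|u_k\|=O(a^k)$ and $z_k$ converges. Since $\|g_k\|\ge\chi_1$ for $k\ge1$, the run stalls. ∎

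**Proof of Theorem 4.** For $\vartheta=1$, apply Theorem 1(a).

For $\vartheta<1$ we make the directions grow geometrically, as in the example of [9]. Let $c=1-\vartheta$ and $\|g_0\|=1$. Suppose that $\|g_k\|=1$ and $-g_k^Tp_k\ge\vartheta$, so that (5) agrees with CD. Choose

$$g_{k+1}=\left(\sqrt{1-c^2\omega_k^2},\ c\,\omega_k\right).$$

Then $p_{k+1}=-g_{k+1}+(0,1/\omega_k)$ and $-g_{k+1}^Tp_{k+1}=\vartheta$, so the construction continues. Since $\omega_{k+1}=\vartheta/\|p_{k+1}\|$,

$$\omega_{k+1}^{-2}-1=\vartheta^{-2}\left(\omega_k^{-2}-1+2\vartheta-\vartheta^2\right).$$

Thus $\omega_k=O(\vartheta^k)$. Both $s_k$ and $g_{k+1}-g_k$ are $O(\omega_k)$, so the perturbations (6) are summable and the run stalls. ∎

### A.3. Proof of Theorem 2

We describe one inner step near a kink of TV, then show that the kink captures recursion (2), and finally choose the inputs.

Fix an image $\bar x$ with upper left corner

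$$\begin{matrix}0&0&1\\0&-1&0\\1&0&\ast\end{matrix}$$

whose remaining entries are distinct numbers greater than 1. Write $\mathrm{TV}=\psi+T$, where $\psi$ is the $(1,1)$ term of (1). This is the only term that vanishes at $\bar x$, so $b=\nabla T(\bar x)$ exists. Differentiation gives

$$b_{1,1}=b_{1,2}=b_{2,1}=0,\qquad b_{2,2}=-2\sqrt2.$$

Let $n_1$ and $n_2$ have entries $(0,1,-1)/\sqrt2$ and $(2,-1,-1)/\sqrt6$ at the pixels $(1,1),(1,2),(2,1)$, and zeros elsewhere. Let $\Pi$ be the orthogonal projection onto their span. Then

$$\psi(x)^2=(n_1^Tx)^2+3(n_2^Tx)^2,\qquad \Pi b=0,\qquad \|b\|^2\ge8.$$

Every subgradient $\phi\in\partial\psi(x)$ satisfies

$$\Pi\phi=\phi,\qquad \|\phi\|^2\le3,\qquad \phi^Tx=\psi(x)\ge\|\Pi x\|.\tag{7}$$

Put $v=b+\sqrt3\,n_2$. We write images as $C\bar x+c\mathbf 1+\xi$, with $C$ large. The constant $c$ does not affect the perturbations. To an inner step with parameter $\gamma\le\gamma_0$ we assign the *scale* $\lambda=\gamma/\|v\|$ for Procedure G, and $\lambda=\gamma$ for Procedure P.

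**Proposition 5.** *Fix $B>0$. For large $C$, every inner step from a point with $\|\xi\|\le B$ is accepted at its first trial and has the form*

$$\xi'=\xi-t(b+\phi)+r,\qquad t\|b+\phi\|\le\lambda\|v\|,\qquad \|r\|\le\eta_C\lambda,\tag{8}$$

*where $\eta_C\to0$ as $C\to\infty$. For Procedure G, $\phi\in\partial\psi(\xi)$ and $t=\gamma/\|b+\phi\|$. For Procedure P, $\phi\in\partial\psi(\xi')$ and $t=\gamma$. Furthermore:*

(i) *If $\|\Pi\xi\|\le3\lambda$, then $\|\Pi\xi'\|\le2.5\lambda$.*

(ii) *For fixed $\lambda$, if $C\to\infty$ and $\xi\to\Lambda v$ with $\Lambda\ge\lambda$, then $\xi'\to(\Lambda-\lambda)v$.*

**Proof.** The steps have bounded length, and $\nabla T(C\bar x+\xi)=\nabla T(\bar x+\xi/C)\to b$ uniformly on bounded sets. For Procedure P, (8) is therefore the optimality condition.

For Procedure G, the direction before normalization is $-(b+\phi+o(1))$. This includes the case $\psi(\xi)=0$, in which the three corner derivatives are set to zero and we take $\phi=0$. Any subgradient of TV at the trial point has the form $b+\phi'+o(1)$, and

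$$(b+\phi')^T(b+\phi)\ge\|b\|^2-3>0$$

by (7). Convexity now shows that TV decreases. So the trial is accepted and (8) holds.

For (i), let $\nu=\|\Pi\xi\|$ and take $\eta_C\le0.05$. In Procedure G, (7) gives $t\ge\lambda$ and $t^2\|\phi\|^2\le3\lambda^2$. Hence

$$\|\Pi\xi-t\phi\|^2\le\nu^2-2\lambda\nu+3\lambda^2\le6\lambda^2,$$

and $\sqrt6+0.05<2.5$. In Procedure P, the inner product of (8) with $\Pi\xi'$ gives $\|\Pi\xi'\|^2\le\|\Pi\xi'\|(\nu-\lambda+\eta_C\lambda)$, which suffices.

For (ii), Procedure G is covered by the continuity of $\nabla\psi$ at $\Lambda v$, where its value is $\sqrt3\,n_2$. For Procedure P we have $\xi'=\operatorname{prox}_{\lambda\psi}(\xi-\lambda b+r)$. This proximal map is continuous, and it sends $\Lambda v-\lambda b$ to $(\Lambda-\lambda)v$ because $\sqrt3\,n_2\in\partial\psi((\Lambda-\lambda)v)$. ∎

Write $z_k=C\bar x+c\mathbf 1+\xi_k$.

**Lemma 6.** *Let $\rho\ge0.975$ and $\mu=2(1-\rho)$. Suppose that $A_*v\ne0$, $A_*e_*\ne0$, and that $h=A_*^TA_*e_*/\|A_*e_*\|^2$ satisfies*

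$$\Pi e_*=n_1,\qquad \Pi h=-\mu n_1,\qquad b^Th=0.\tag{9}$$

*Then there are positive $\Lambda,\delta,\theta,B,C_0$ with the following property. If $C\ge C_0$, $\sigma_0=-g_0^Te_0$ and*

$$\max\{\|A-A_*\|,\ \|\xi_0-\Lambda v\|,\ \|g_0\|,\ \|e_0-e_*\|\}<\delta,\tag{10}$$

*then (2) is defined for all $k$, the $z_k$ converge, $\|\xi_k\|\le B$, and $\|g_k\|\ge\theta$ for $k\ge1$. Here $e_0$ need not be parallel to $g_0$.*

**Proof.** Let $H_*=A_*^TA_*$. In a run with no rejected trials, let $\lambda_k$ be the scale of the last inner step of call $k$, and let $\Lambda_k$ be the sum of all scales in the first $k$ calls. Thus $\lambda_{k+1}=\rho\lambda_k$ and $\Lambda_\infty<\infty$. Set

$$\theta=\tfrac13\Lambda_1\|H_*v\|,\qquad B=\Lambda_\infty\|v\|+2,$$

$$\tau_k=\sigma_k/\|A_*e_*\|^2,\qquad \zeta_k=\tau_k-\mu n_1^T\xi_k.$$

The variable $\zeta_k$ eliminates the discontinuous part of the perturbation, a device from sliding mode control [13].

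*Step 1: an invariant region.* Let $\eta>0$ be small, and suppose that $\|A-A_*\|\le\eta$ and $\eta_C\le\eta$. For large $k$, consider the conditions

$$\|\Pi\xi_k\|\le2.5\lambda_k,\qquad |\zeta_k|\le5.5\mu\lambda_k,\tag{11}$$

$$\|\xi_k\|\le1,\qquad \|e_k-e_*\|\le\eta,\qquad \|g_k\|\ge\theta.\tag{12}$$

The constants in $O(\cdot)$ below do not depend on $\eta$, $k$ or $C$.

Assume (11) and (12). Since $\mu\le0.05$, we have $|\tau_k|\le8\mu\lambda_k\le0.4\lambda_k$. Also $s_k=\tau_ke_*+O(\eta\lambda_k)$. As $3a\ge2.925$, for small $\eta$ we obtain

$$\|\Pi(\xi_k+s_k)\|\le(2.9+O(\eta))\lambda_k\le3a\lambda_k.$$

The next inner step has scale $a\lambda_k$, and all points of the next call have norm at most $1+O(\lambda_k)\le B$. Apply Proposition 5(i) to each of its $K$ steps, using $2.5\le3a$. This gives the first condition of (11) at $k+1$.

By (8) and (9), $u_{k+1}=O(\lambda_k)$ and $h^Tu_{k+1}=-\mu n_1^Tu_{k+1}+O(\eta\lambda_k)$. Consequently

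$$\tau_{k+1}=\tau_k+\mu n_1^Tu_{k+1}+O(\eta\lambda_k),$$

$$n_1^T\xi_{k+1}=n_1^T\xi_k+\tau_k+n_1^Tu_{k+1}+O(\eta\lambda_k).$$

The perturbation cancels in $\zeta_{k+1}$, leaving

$$\zeta_{k+1}=(1-\mu)\zeta_k-\mu^2n_1^T\xi_k+O(\eta\lambda_k).$$

For small $\eta$, it follows that

$$|\zeta_{k+1}|\le(5.5\mu-3\mu^2+O(\eta))\lambda_k\le(5.5\mu-2.75\mu^2)\lambda_k=5.5\mu\lambda_{k+1}.$$

Fix such an $\eta$. We have shown that (11) holds at $k+1$.

In this iteration $\xi$ and $g$ change by $O(\lambda_k)$. For large $k$ we thus have $\|g_{k+1}\|\ge\theta/2$, so $e$ also changes by $O(\lambda_k)$. Choose $N$ so large that these estimates apply for $k\ge N$, and that the bounds on the changes, summed over $k\ge N$, are less than $\min\{1/2,\eta/2,\theta\}$. Suppose that (11) holds at $N$ and that

$$\|\xi_N\|\le\tfrac12,\qquad \|e_N-e_*\|\le\eta/2,\qquad \|g_N\|\ge2\theta.\tag{13}$$

By induction, (11) and (12) hold for all $k\ge N$, and the $z_k$ converge.

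*Step 2: reaching the region.* Take $\Lambda=\Lambda_N$. We claim that, as $\delta\to0$ and $C\to\infty$, for $0\le k\le N$,

$$\xi_k\to(\Lambda_N-\Lambda_k)v,\qquad g_k\to-\Lambda_kH_*v,\qquad e_k\to e_*,\qquad \sigma_k\to0.$$

For $k=0$ this follows from (10). If it holds at some $k<N$, then $s_k\to0$, and Proposition 5(ii) gives $u_{k+1}\to-(\Lambda_{k+1}-\Lambda_k)v$. The limits of $\xi_{k+1}$ and $g_{k+1}$ follow. Since $h^Tv=0$ by (9), recursion (2) gives $\sigma_{k+1}\to0$. Since the limit of $g_{k+1}$ is nonzero, it also gives $e_{k+1}\to e_*$. This proves the claim.

The limits at $k=N$ satisfy (11) and (13) strictly, and the limit of $\|g_k\|$ is at least $3\theta$ for $1\le k\le N$. A sufficiently small $\delta$ and a sufficiently large $C_0$ therefore have the required property. ∎

We can now complete the proof of Theorem 2.

**Proof of part (a).** Suppose that the five vectors

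$$An_1,\quad An_2,\quad AHn_1,\quad AHn_2,\quad AHb\tag{14}$$

are linearly independent. The matrices for which this fails form an algebraic set. To see that it is proper, choose orthonormal $n_3,n_4$ orthogonal to $n_1,n_2,b$. Let $H$ be the positive semidefinite matrix of rank five with

$$Hn_i=2n_i+n_{i+2},\qquad Hn_{i+2}=n_i+2n_{i+2}\quad(i=1,2),\qquad Hb=b.$$

Then $n_1,n_2,Hn_1,Hn_2,Hb$ form a basis of its range. So (14) is independent for any $A$ with $A^TA=H$.

By independence, there is an affine function $\hat y(t)$ whose inner products with the vectors (14) are $1,0,-t,0,0$. The vector $e(t)=A^T\hat y(t)$ is nonzero and lies in $\mathcal N$, so $Ae(t)\ne0$. It satisfies (9) with $\mu=t/\|Ae(t)\|^2$. By continuity, every sufficiently small $\mu>0$ arises in this way. Independence also gives $Av\ne0$. Hence, for all $\rho$ sufficiently close to 1, Lemma 6 applies with $A_*=A$ and some $e_*=A^T\hat y$.

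Take $x_0=C_0\bar x+\Lambda v$ and $y=Ax_0+\omega\hat y$, with $\omega>0$ small. Then $g_0=-\omega e_*\ne0$. With $e_0=-g_0/\omega$, condition (10) holds, and $f(x_0)<\theta^2/(2\|A\|^2)$. These conditions are open in $(y,x_0)$. Since $f(z_k)\ge\|g_k\|^2/(2\|A\|^2)$, the lemma gives (4). ∎

**Proof of part (b).** We arrange that the first iteration from zero produces a state satisfying (10).

Choose a unit vector $n_3$ orthogonal to $n_1,n_2,b,\mathbf 1$, and put

$$e_*=n_1+n_3,\qquad h=-\mu n_1+(1+\mu)n_3.$$

Let $\hat A$ have rows $\kappa h^T$, $\kappa(n_1-n_3)^T$ and $\kappa b^T$, and let $\hat H=\hat A^T\hat A$. Then $\hat A\mathbf 1=0$, and $e_*$ lies in the range of $\hat A^T$. Let $A_*$ consist of the row $\mathbf 1^T/\sqrt J$, the three rows of $\hat A$, and a zero row. Then $A_*v\ne0$, and (9) holds with this $h$.

Fix a $5\times5$ orthogonal matrix $U$ with positive first column. Choose $\kappa>0$ so small that $\|\hat A\|<1$ and $UA_*$ has positive entries.

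Apply Lemma 6 with $\gamma_0\rho$ in place of $\gamma_0$, so that it describes the run from iteration 1 onward. Decrease $\delta$ so that $UA$ is positive whenever $\|A-A_*\|<\delta$. Let $\Lambda'$ be the sum of the scales in the first call of the original schedule, and put

$$x^\circ=C\bar x+(\Lambda+\Lambda')v.$$

By Proposition 5, for large $C\ge C_0$ that call maps $x^\circ$ to a point $x^\circ+u^\circ$ within $\delta/2$ of $C\bar x+\Lambda v$. The call is continuous near $x^\circ$. Indeed, proximal maps are continuous, while Procedure G rejects no trial and evaluates derivatives only where TV is smooth. Also $u^\circ\perp\mathbf 1$, since it is a combination of subgradients of TV. Fix such a $C$.

Choose $t>0$ with $t\|e_*\|<\delta$, and set

$$w=(I-\hat H)^{-1}(te_*+\hat Hu^\circ).$$

Then $w=\hat A^T\hat y$ for some $\hat y$. For large $c$, define

$$d=c\mathbf 1+x^\circ-w,\qquad m=d/\|d\|,\qquad Q=I-mm^T,$$

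$$A=\begin{pmatrix}m^T\\ \hat AQ\\0\end{pmatrix},\qquad y=\begin{pmatrix}\|d\|\\ \hat y\\0\end{pmatrix}.$$

Starting from $x_0=0$, we have $p_0=d+Qw$ and $x_1=\alpha p_0$, where

$$\alpha=\frac{\|d\|^2+\|Qw\|^2}{\|d\|^2+\|\hat AQw\|^2}=1+O(c^{-2}).$$

As $c\to\infty$, we get $A\to A_*$, $Qw\to w$, $x_1-c\mathbf 1\to x^\circ$ and $u_1\to u^\circ$. Therefore

$$g_1=(\alpha-1)d+\alpha Q\hat HQw-Qw+Hu_1\ \longrightarrow\ (\hat H-I)w+\hat Hu^\circ=-te_*.$$

Moreover $\beta_1p_0=\|g_1\|^2p_0/\|p_0\|^2\to0$, so $p_1/t\to e_*$. For a sufficiently large fixed $c$, the state at iteration 1, with $e_1=p_1/t$, satisfies (10).

This state depends continuously on $(A,A^Ty)$. Replace the zero row by $\omega n^T$, where $n$ is independent of the other rows, and replace its datum by $\omega^{-1/2}$. The changes in $A$ and $A^Ty$ tend to zero with $\omega$. For small $\omega>0$, the lemma thus shows that the iterates converge and stay in a fixed compact set. On that set, $f(z)/f(0)\to1$ uniformly as $\omega\to0$. Fix $\omega$ so that this ratio exceeds $0.99$ there. The matrix now has rank five, so $\varepsilon_0=0$.

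Finally, replacing $(A,y)$ by $(UA,Uy)$ changes neither $f$ nor the iterates, and makes the matrix positive. All the conditions used are open in $(A,y)$. ∎

### A.4. Proof of Theorem 3

The images with zero TV form a subspace of dimension two, since pixel $(M,M)$ does not occur in (1). Let $\Pi_0$ be the orthogonal projection onto its orthogonal complement, and choose $\kappa>0$ with $\mathrm{TV}(x)\ge\kappa\|\Pi_0x\|$ for all $x$. The optimality condition for the proximal map gives

$$\operatorname{prox}_{\gamma\mathrm{TV}}(x)=x-\Pi_0x\qquad\text{if }\|\Pi_0x\|\le\kappa\gamma.\tag{15}$$

Let $q(e)=1+e^TH\Pi_0e/\|Ae\|^2$. The vector $e_*=\mathbf 1-tH\mathbf 1$ lies in $\mathcal N$, and

$$e_*^TH\Pi_0e_*=-t\|\Pi_0H\mathbf 1\|^2+O(t^2).$$

Fix a small $t>0$, so that $0<q(e_*)<1$. Choose $a_A<1$ and $\eta>0$ such that $Ae\ne0$ and $0<q(e)<a_A$ whenever $\|e-e_*\|\le\eta$.

The rank of $A\Pi_0$ is at least two. Hence there is $u=\Pi_0u$ with $Au\ne0$, $Au\perp Ae_*$ and $\|u\|<\kappa\gamma_0$. Write $e_*=A^T\hat y$, and take

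$$x_0=-u,\qquad y=Ax_0+\omega\hat y,\qquad e_0=-g_0/\omega=e_*.$$

For small $\omega>0$, (15) gives $u_1=u-\Pi_0s_0$ and $\Pi_0z_1=0$. Thus $\sigma_1=q(e_*)\,\omega\|e_*\|^2>0$. As $\omega\to0$, we have $\sigma_1\to0$, $g_1\to Hu$ and $e_1\to e_*$.

For small $\omega$ we claim that, for all $k\ge1$,

$$\Pi_0z_k=0,\qquad 0<\sigma_k\le a_A^{k-1}\sigma_1,\qquad \|g_k\|\ge\tfrac12\|Hu\|,\qquad \|e_k-e_*\|\le\eta.$$

Assume this up to $k$. Then $\|s_k\|=O(\sigma_k)$, which is at most $\kappa\gamma_0a^k$ when $\sigma_1$ is small. By (15), $u_{k+1}=-\Pi_0s_k$, and (3) gives the first two assertions at $k+1$. The increments of $z$ and $g$ are $O(\sigma_j)$, so $\|g_{k+1}-g_1\|=O(\sigma_1)$ uniformly in $k$. This gives the third assertion. By (2), $\|e_{k+1}-e_1\|=O(\sigma_1)$ as well, which gives the fourth.

The $z_k$ therefore converge. For small $\omega$, (4) follows from $f(z_k)\ge\|Hu\|^2/(8\|A\|^2)$. The argument uses only strict inequalities at the first iteration, so it holds on an open set of pairs $(y,x_0)$. Finally, $-g_k^Tp_k=\|g_k\|^2\sigma_k/\sigma_{k-1}>0$ for $k\ge1$. ∎
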